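\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Quantum Dimension Reduction in Sublinear Time\\ with Applications to $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known sublinear quantum approximation algorithms for $k$-means either pay a polynomial in the aspect ratio $\zeta$ of the data or read all $d$ coordinates of each point they touch. We show that neither is necessary. Using only quantum queries to the entries of a dataset $V\in\R^{N\times d}$, we compute a Johnson--Lindenstrauss embedding in time $\tO(N\sqrt d/\veps^3)$. The output is a classical list of $N$ points in $O(\veps^{-2}\log N)$ dimensions that preserves every pairwise distance, however small, within a factor $1\pm\veps$. The same technique gives a $k$-means coreset in time $\tO(\sqrt{Ndk}/\veps^3)$ and a $(1+\veps)$-approximation with $\tO(\sqrt{Ndk}/\veps^5)$ queries. These bounds need no preprocessing and no assumption on the data, and they are optimal in $N$, $d$ and $k$ up to logarithmic factors. Classical algorithms need $\Omega(Nd)$ queries even with sample-query access, so the speedups cannot be dequantized. Finally, we determine how much a bounded aspect ratio helps: the quantum query complexity of constant-factor $k$-means is $\tilde\Theta\big(\sqrt{dk\cdot\min\{N,k\zeta^2\}}\big)$.
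\end{abstract}

\section{Introduction}

In the $k$-means problem, the input is a matrix $V\in\R^{N\times d}$ with rows $v_1,\dots,v_N$ and an integer $k\le N$. The goal is a set $C\subset\R^d$ of $k$ centers that minimizes
\[
\Phi(V,C)=\sum_{i=1}^N D(v_i,C)^2,\qquad\text{where } D(x,C)=\min_{c\in C}\norm{x-c}.
\]
We write $\OPT$ for the minimum. The standard algorithm with a guarantee is $k$-means++ \cite{av07}, which takes $O(Ndk)$ time and is $O(\log k)$-approximate in expectation. Classical algorithms cannot avoid reading a constant fraction of the $Nd$ entries in the worst case. Quantum algorithms can, and two lines of work show how.

Shah and Jaiswal \cite{sj25} give a quantum $k$-means++ that runs in time $\tO(\zeta^2k^2)$, and a quantum approximation scheme that runs in time $\tO(2^{\tO(k/\veps)}d\,\zeta^{O(1)})$. Here the \emph{aspect ratio} $\zeta$ is the largest distance between two rows divided by the smallest. Their first algorithm names its centers by row indices, which lets it be sublinear in $d$ as well as in $N$. However, both algorithms use a data structure that takes linear time to build, both can be dequantized, and one pair of nearly equal rows makes $\zeta$ arbitrarily large. Shah and Jaiswal ask whether the dependence on such quantities can be improved, and how it trades against the size of the data.

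Xue, Chen, Li and Jiang \cite{xclj23} need no preprocessing and tolerate any polynomial aspect ratio. They build a coreset in time $\tO(d\sqrt{Nk})+\mathrm{poly}(k)$ for constant accuracy. This is optimal in $N$, but it gives no speedup in $d$, because every point that is examined is read in full.

We show that a square-root speedup is available in both dimensions of the matrix at once, on every input. Our algorithms access the data only through the \emph{entry oracle}
\[
|i,j,z\rangle\mapsto|i,j,z\oplus V(i,j)\rangle .
\]
This may be a memory holding the raw data, or a circuit that computes entries on demand.\footnote{Entries are $B$-bit fixed-point numbers. Time counts oracle queries, gates, classical steps, and accesses to a classical working memory that can be read in superposition. The notation $\tO$ hides polylogarithmic factors in $Nd/\veps$. In time bounds it also hides a factor $\mathrm{poly}(B)$ for arithmetic. The number of oracle queries does not depend on $B$.}

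The first step of most high-dimensional algorithms is the Johnson--Lindenstrauss (JL) transform \cite{jl84}, and this step already reads the whole input. Our first result computes such an embedding in sublinear time. Throughout, $0<\veps\le1/2$.

\begin{theorem}\label{thm:jl}
There is a quantum algorithm that runs in time $\tO(N\sqrt d/\veps^3)$ and outputs $y_1,\dots,y_N\in\R^m$, with $m=O(\veps^{-2}\log N)$, such that with probability at least $0.99$,
\[
\norm{y_i-y_j}\in(1\pm\veps)\norm{v_i-v_j}\qquad\text{for all } i,j.
\]
Afterwards, given entry access to any point $x$ chosen independently of its randomness, the algorithm computes in time $\tO(\sqrt d/\veps^3)$ a point $y$ such that, with probability at least $0.99$, $\norm{y-y_i}\in(1\pm\veps)\norm{x-v_i}$ for all $i$.
\end{theorem}

The output is classical, so any algorithm that needs only approximate distances can run on it with no further queries. Approximate minimum spanning trees, spanners and closest pairs are examples. Combined with locality-sensitive hashing \cite{ai06,him12}, the theorem answers $(1+\veps)c$-approximate nearest neighbor queries in time $\tO(\sqrt d)+N^{1/c^2+o(1)}$, for constants $c>1$ and $\veps$.

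For clustering we do not need to embed every row. A weighted set of rows is an \emph{$\veps$-coreset} if, for every set $C$ of $k$ centers, its weighted cost lies in $(1\pm\veps)\Phi(V,C)$.

\begin{theorem}\label{thm:coreset}
There is a quantum algorithm that runs in time $\tO(\sqrt{Ndk}/\veps^3)$ and outputs the indices and weights of $\tO(k/\veps^4)$ rows that form an $\veps$-coreset with probability at least $0.99$.
\end{theorem}

Together, the two theorems remove both $N$ and $d$ from the instance.

\begin{theorem}\label{thm:kmeans}
There is a quantum algorithm that runs in time $\tO(\sqrt{Ndk}/\veps^5)$ and outputs $\tO(k/\veps^4)$ weighted points in $\tO(\veps^{-2})$ dimensions, each labelled by a row of $V$. With probability at least $0.98$, the following holds for every $\alpha\ge1$ and every $\alpha$-approximate $k$-means partition of these points. The weighted centroids $C$ of the corresponding groups of rows satisfy $\Phi(V,C)\le(1+\veps)\alpha\cdot\OPT$.
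\end{theorem}

Running weighted $k$-means++ on the output gives an $O(\log k)$-approximation in time $\tO(\sqrt{Ndk}+k^2)$. Running the $D^2$-sampling scheme of \cite{bgjk20} with weights gives a $(1+\veps)$-approximation in time $\tO(\sqrt{Ndk}/\veps^5+2^{\tO(k/\veps)})$. Each center is returned as a convex combination of rows. Writing out all coordinates costs a further $\tO(kd/\veps^4)$.

These bounds cannot be improved in $N$, $d$ or $k$, and they have no classical counterpart.

\begin{theorem}\label{thm:lower}
There is a constant $C_0$ such that the following hold for algorithms with success probability $2/3$.
\begin{enumerate}
\item[(a)] For $N\ge3$, embedding the rows with any finite distortion takes $\Omega(N\sqrt d)$ quantum queries and $\Omega(Nd)$ classical queries.
\item[(b)] Let $k\ge2$, $\alpha\ge1$, $N\ge C_0k$, $d\ge C_0\log N$ and $\zeta^2\ge C_0\alpha$, and put $n^*=\min\{N,k\zeta^2/\alpha\}$. On datasets of aspect ratio at most $\zeta$, finding $\alpha$-approximate $k$-means centers takes $\Omega(\sqrt{n^*dk})$ quantum queries and $\Omega(n^*d)$ classical queries. The centers may be given explicitly or as convex combinations of rows.
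\end{enumerate}
The bounds remain true if the algorithm is also given the QRAM data structure \cite{kp17} or sample-query access \cite{tang19} for $V$.
\end{theorem}

\noindent\textbf{The role of the aspect ratio.} Stopping the coreset algorithm early matches part (b) for every $\zeta$. This answers the tradeoff question of \cite{sj25} for data that has not been preprocessed. A bound on the aspect ratio is worth exactly as much as reducing the number of points to $k\zeta^2$.

\begin{theorem}\label{thm:tradeoff}
Fix a constant $\alpha>1$, and let $N,d,k,\zeta$ be as in Theorem~\ref{thm:lower}(b). The quantum query complexity of $\alpha$-approximate $k$-means on datasets of aspect ratio at most $\zeta$, with centers given as convex combinations of rows, is
\[
\tilde\Theta\Big(\sqrt{dk\cdot\min\{N,\;k\zeta^2\}}\Big).
\]
\end{theorem}

\subsection{Comparison with Previous Work}

\begin{table}[h]
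\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Algorithm}&\textbf{Setup}&\textbf{Time}&\textbf{Guarantee}&\textbf{Aspect ratio}\\
\midrule
Quantum $k$-means++ \cite{sj25}&$\tO(Nd)$&$\tO(\zeta^2k^2)$&$O(\log k)$&in the running time\\
Quantum-inspired \cite{sj25}&$O(Nd)$&$\tO(k^2\min\{\zeta^2d,\zeta^6\})$&$O(\log k)$&in the running time\\
Xue et al.\ \cite[Remark 3.2]{xclj23}&none&$\tO(d\sqrt{Nk})+\mathrm{poly}(k)$&coreset&$\mathrm{poly}(N)$\\
This work&none&$\tO(\sqrt{Ndk})$&coreset&arbitrary\\
This work&none&$\tO(\sqrt{Ndk}+k^2)$&$O(\log k)$&arbitrary\\
\bottomrule
\end{tabular}
\caption{Quantum and quantum-inspired algorithms for $k$-means, at constant accuracy $\veps$.}
\end{table}

\noindent\textbf{Access to the data.} If a QRAM data structure is supplied for free and $\zeta$ is small, the algorithm of \cite{sj25} can be faster than ours. This is consistent with Theorem~\ref{thm:lower}. The bounds of \cite{sj25} concern data whose row norms are at most the diameter, which is arranged by moving the origin to a data point before the data structure is built. Our hard instances are not centered in this way.

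\noindent\textbf{Runtime.} Xue et al.\ prove a lower bound of $\Omega(\sqrt{Nk})$ for an oracle that returns a whole row. We show that when coordinates are paid for, each of these row accesses costs only $\tO(\sqrt d)$. Our coreset construction also has no additive $\mathrm{poly}(k)$ term. For Theorem~\ref{thm:jl}, the baselines are reading the input in time $O(Nd)$ and estimating each distance separately in total time $\tO(N^2\sqrt d)$. We know of no earlier algorithm that achieves $\tO(N\sqrt d)$.

\subsection{Related Work}

Quantum versions of Lloyd's iteration appear in \cite{kllp19,cdlt23,crs25}. They depend on data-dependent parameters and have no approximation guarantee. The quantum sensitivity sampling of \cite{swz25} gives coresets in time linear in $d$. Fast classical seeding is studied in \cite{clnss20,saj25,saj26}. The quantum JL lemmas of \cite{hms11,sen18} compress quantum states, which is a different task from ours. Herold et al.\ \cite{hnsvw25} give classical nearest neighbor structures that read $\tO(N)$ coordinates of a query point after polynomial preprocessing, and show that $\Omega(N)$ are needed when $d$ is large.

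We use several known ideas. Lemma~\ref{lem:est} is quantum mean estimation in the style of Heinrich \cite{hei02} and Montanaro \cite{mon15}. Chen, Gily\'en and de Wolf \cite{cgw25} use similar estimates for matrix--vector products with additive error. Our trees combine the shifted projections of Datar et al.\ \cite{diim04} with rings around data points \cite{him12}, and they resemble random projection trees \cite{df08}. Obtaining sparse spanners from hashing is due to \cite{his13}. The coreset algorithm follows successive sampling \cite{mp04,tho05}, which was first quantized in \cite{xclj23}. Its error analysis adapts \cite{che09,fl11,css21}, with terminal embeddings used as in \cite{hv20}.

\section{Quantum Dimension Reduction}\label{sec:jl}

This section and the next describe the algorithms. The proofs are in the Appendix. We write $\lambda=\lceil\log_2(Nd/\veps)\rceil$.

\subsection{Measuring differences}

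Let $x,p$ be points and let $\sigma\in\{\pm1\}^d$. In time $\tO(\sqrt d/\delta)$, amplitude estimation returns numbers $r,z$ with
\begin{equation}\label{eq:measure}
\big|r-\norm{x-p}\big|\le\delta\norm{x-p},\qquad \big|z-\ip{\sigma}{x-p}\big|\le\delta\norm{x-p}.
\end{equation}
We call this a \emph{$\delta$-measurement of $x-p$ along $\sigma$}.

One could measure every row against the same point $p$. The errors would then be proportional to the diameter, and resolving the closest pair would cost a factor $\zeta$. To avoid this, two nearby rows must be measured against a common point near both. So we have to find near neighbors before the embedding is available.

\subsection{Pivot trees}

We hash a point by its rough position relative to a \emph{pivot} $p$, using buckets whose width is proportional to its distance from $p$.

\begin{definition}[Keys]
Let $\delta\le2^{-7}$ be a power of two. A \emph{seed} consists of a vector $\sigma$ of $4$-wise independent uniform signs and two shifts $\xi,\xi'$ uniform in $\{0,\delta,\dots,1-\delta\}$, the three chosen independently. To compute the key of $x$ for a pivot $p$, take a $\delta$-measurement $(r,z)$ of $x-p$ along $\sigma$. If $r=0$, set $\key(x)=\bot$. Otherwise set
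\[
\ell=\lfloor\log_2r+\xi\rfloor,\qquad \key(x)=\big(\ell,\ \lfloor z/2^{\ell-3}+\xi'\rfloor\big).
\]
\end{definition}

\begin{algorithm}[h]
\caption{Pivot tree for a list $A$ of $n$ rows}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Let $H=\lceil11\ln(4n)\rceil$, let $K$ be the least power of two with $K\ge480H$, and let $\delta=1/K$.
\STATE Create a root at depth $0$ that holds $A$.
\FOR{each node of depth less than $H$, holding a list $S$}
\STATE Choose a uniformly random pivot $p\in S$ and a fresh seed, and store them.
\STATE Compute the key of every member of $S$.
\STATE For each key other than $\bot$ that occurs, create a child holding the members with that key.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{path} of a member of $A$ consists of the nodes that hold it. A query point $x$ finds its path by starting at the root, computing its key with a fresh measurement, and moving to the child with that key for as long as one exists. The pivots on the path are the \emph{hubs} of $x$. A \emph{pivot forest} consists of $\Theta(\lambda)$ independent trees.

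Keys are noisy, so even two equal points are separated with probability about $\delta$ at each node. A tree with one level per distance scale would accumulate this error $\log\zeta$ times. With a random pivot, however, each step removes a constant fraction of the companions of $x$ in expectation, whatever their distances are. Depth $O(\log n)$ is therefore enough, and so is accuracy $\delta=1/O(\log n)$. We will show that any two points $x,y$ have a common hub within distance $K\norm{x-y}$ of $x$.

The forest also gives a rough nearest neighbor. The procedure $\Near(x)$ finds the paths of $x$ and returns $(a,\rho)$, where $a$ is the hub with the smallest measured distance $r$, and $\rho=2r$.

\subsection{The embedding}

We measure each row against each of its hubs. The measurements will disagree slightly around cycles, so we solve for coordinates that fit all of them.

\begin{algorithm}[h]
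\caption{Quantum JL embedding}\label{alg:jl}
\begin{algorithmic}[1]
\STATE Build a pivot forest for all the rows. Let $\eta$ be the largest power of two with $\eta\le\veps/(102K^2)$.
\STATE Draw $\sigma_1,\dots,\sigma_m\in\{\pm1\}^d$ with $O(\log N)$-wise independent entries.
\FOR{$t=1$ to $m$}
\STATE For each row $v_i$ and each hub $v_j$ of $v_i$, take an $\eta$-measurement $(r_{ij},z_{ij})$ of $v_i-v_j$ along $\sigma_t$.
\STATE Find $u_t\in\R^N$ with $|u_t(i)-u_t(j)-z_{ij}|\le2\eta r_{ij}$ for all these pairs.
\ENDFOR
\RETURN $y_i=(u_1(i),\dots,u_m(i))/\sqrt m$ for $i=1,\dots,N$.
\end{algorithmic}
\end{algorithm}

Line 5 is a system of $\tO(N)$ difference constraints, which one shortest-path computation solves. Since any two rows have a nearby common hub, every solution is accurate on all pairs.

\section{A Quantum Coreset for $k$-Means}\label{sec:coreset}

The algorithm removes the data in $O(\log N)$ layers. Stage $t$ builds a \emph{test} that \emph{captures} a constant fraction of what remains, and represents the captured part by a sample.

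Because $\Near$ is noisy, a test may capture a row on one run and miss it on the next. So there is no fixed set of remaining rows, and we work with fractions of rows. Let $\mu_t(i)$ be the probability that $v_i$ escapes independent runs of tests $1,\dots,t-1$, and let $n_t=\sum_i\mu_t(i)$. Amplitude amplification draws an index from the distribution $\mu_t/n_t$ in time $\tO(\sqrt{Nd/n_t})$. A \emph{trial} in stage $t$ draws such an index $i$ and then runs $\Near(v_i)$ on the forest of that stage.

\begin{algorithm}[h]
\caption{Quantum coreset}\label{alg:coreset}
\begin{algorithmic}[1]
\STATE \textbf{Constants}: $b=\Theta(k\lambda)$, $\gamma=\veps/\lambda^4$, $s=\Theta(k\lambda^2/(\veps\gamma)^2)=\tO(k/\veps^4)$.
\FOR{$t=1,2,\dots$}
\STATE Compute $\tilde n_t$ with $|\tilde n_t-n_t|\le\veps\max\{n_t,1\}$. If $\tilde n_t\le k/\veps^2$, set $T=t$ and leave the loop.
\STATE (\emph{Hubs}) Draw a list $A_t$ of $b$ rows from $\mu_t/n_t$ and build its pivot forest.
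\STATE (\emph{Radius}) Let $r_t$ be the median value of $\rho$ in $s$ trials.
\STATE (\emph{Test}) Run $s$ new trials. Call $a\in A_t$ \emph{heavy} if at least $s/(10b)$ of them return $a$ with $\rho\le r_t$. Test $t$ runs $\Near$ and captures the row if $a$ is heavy and $\rho\le r_t$.
\STATE (\emph{Sample}) Run $s$ new trials. Add each captured row to the coreset with weight $\tilde n_t/s$.
\ENDFOR
\STATE (\emph{Remainder}) If $\tilde n_T>2\veps$, draw $s'=\Theta(\lambda\tilde n_T/\veps^2)$ rows from $\mu_T/n_T$ and add each with weight $\tilde n_T/s'$.
\end{algorithmic}
\end{algorithm}

Only heavy hubs capture rows. This ensures that a uniform sample estimates the mass of every cluster in the layer with small relative error. Lighter clusters wait for a later stage.

\section{Conclusion and Future Work}

A quantum algorithm can learn all distances in a dataset with about $\sqrt d$ queries per point, and can cluster it with about $\sqrt{Ndk}$ queries in total. Both bounds are tight for constant $\veps$, and neither involves the aspect ratio. Two questions remain open. We have not determined the right dependence on $\veps$; Theorem~\ref{thm:jl} is sublinear only when $d$ is well above $\veps^{-6}$. We also do not know the exact tradeoff with $\zeta$ when a QRAM data structure for \emph{centered} data is provided for free.

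\appendix

\section{Quantum Preliminaries}\label{app:prelim}

We scale the entries to be integers. \emph{With high probability} (w.h.p.) means with probability $1-2^{-c\lambda}$, where $c$ can be made any constant by adjusting the constants in the algorithms. This allows union bounds over polynomially many events. An algorithm that exceeds its time bound is stopped and counted as failing.

\begin{fact}[\cite{bhmt02}]\label{fact:amp}
Suppose a quantum circuit accepts with probability $q$.
\begin{enumerate}
\item[(i)] If $q>0$, an expected $O(1/\sqrt q)$ uses of the circuit and its inverse give a sample of its output conditioned on acceptance.
\item[(ii)] $O(Q\log(1/\beta))$ uses estimate $q$ within $2\pi\sqrt q/Q+\pi^2/Q^2$, with probability at least $1-\beta$.
\end{enumerate}
Also, a unique marked item among $M$ items can be found with certainty in $O(\sqrt M)$ queries.
\end{fact}

\begin{lemma}\label{lem:est}
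Given entry access to $u\in\mathbb Z^d$ and $\delta,\beta\in(0,1/2]$, one can compute $r,z$ such that, with probability at least $1-\beta$,
\[
\big|r-\norm u\big|\le\delta\norm u\quad\text{and}\quad\Big|z-\sum_ju(j)\Big|\le\delta\norm u .
\]
The worst-case number of queries and arithmetic operations is $(\sqrt d/\delta)\,\mathrm{polylog}(d/(\delta\beta))$.
\end{lemma}

\begin{proof}
Find $M=\max_j|u(j)|$ by quantum maximum finding \cite{dh96}. If $M=0$, return zeros. Entries of magnitude at most $\delta M/(2d)$ contribute at most $\delta\norm u/2$ to the sum, and we ignore them. Split the others into $L=O(\log(d/\delta))$ classes, each with one sign and with magnitudes in an interval $(\tau/2,\tau]$, where $\tau\le M\le\norm u$.

A class with $n$ members has $n\tau^2\le4\norm u^2$. Pick $j$ uniformly and, if it lies in the class, accept with probability $|u(j)|/\tau$. The acceptance probability $q$ is at most $n/d$, and the class sums to $\pm d\tau q$. By Fact~\ref{fact:amp}(ii), we can estimate this sum within
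\[
d\tau\Big(\frac{2\pi\sqrt{n/d}}{Q}+\frac{\pi^2}{Q^2}\Big)\le\Big(\frac{4\pi\sqrt d}{Q}+\frac{\pi^2d}{Q^2}\Big)\norm u .
\]
This is at most $\delta\norm u/(2L)$ for some $Q=O(L\sqrt d/\delta)$. Adding the classes gives $z$.

For $r$, apply the same procedure to the vector with entries $u(j)^2$ and take a square root. That vector has sum $\norm u^2$ and norm at most $\norm u^2$.
\end{proof}

Taking $u(j)=\sigma(j)(x(j)-p(j))$ gives the measurement (\ref{eq:measure}). A nonzero integer vector has norm at least $1$, so $r$ and $z$ can be taken to be fixed-point numbers with $O(B+\lambda)$ bits. Our sign vectors have $O(\lambda)$-wise independent entries, so each entry is computed from a short seed in polylogarithmic time.

\medskip\noindent\textbf{Failed measurements.} We take $\beta=2^{-c\lambda}$ for a large constant $c$. In the analysis, we replace the output distribution of each measurement by that distribution conditioned on (\ref{eq:measure}). Each replacement changes the distribution of a procedure's output by at most $\beta$ in total variation. Algorithm~\ref{alg:coreset} also conditions such distributions on events of probability $\Omega(\veps/N)$, and multiplies their probabilities by $N$. These operations enlarge the difference by a factor $O(N/\veps)$, so it stays negligible. From now on, (\ref{eq:measure}) always holds.

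\section{Quantum Dimension Reduction (proof of Theorem~\ref{thm:jl})}

\subsection{Collision probabilities of keys}

\begin{lemma}\label{lem:key}
Fix points $x,y,p$ with $R=\norm{x-p}>0$. Over a random seed and the measurements:
\begin{enumerate}
\item[(a)] $\pr[\key(x)\ne\key(y)]\le60\,(\norm{x-y}/R+\delta)$.
\item[(b)] If $\norm{x-y}\ge R$, then $\pr[\key(x)\ne\key(y)]\ge3/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(r_x,z_x)$ and $(r_y,z_y)$ be the measurements. They are independent of $\xi$ and $\xi'$. Let $\ell$ be the first component of $\key(x)$, and let $w=2^{\ell-3}$. Since $r_x/2<2^\ell<2r_x$ and $\delta<0.01$, we have $R/17\le w\le0.26R$. Put $X=\ip{\sigma}{x-y}$. By $4$-wise independence, $\E X^2=\norm{x-y}^2$ and $\E X^4\le3\norm{x-y}^4$.

(a) Let $\theta=\norm{x-y}/R+\delta$. We may assume $\theta\le1/60$, so $y\neq p$. For any reals $\alpha,\alpha'$,
\[
\pr\big[\lfloor\alpha+\xi\rfloor\ne\lfloor\alpha'+\xi\rfloor\big]\le|\alpha-\alpha'|+\delta,
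\]
and the same holds for $\xi'$. Both $r_x$ and $r_y$ lie in $(1\pm2\theta)R$, so $|\log_2r_x-\log_2r_y|\le6\theta$. The first components therefore differ with probability at most $7\theta$.

Next, $|z_x-z_y|\le|X|+3\delta R$, so $\E|z_x-z_y|\le3\theta R$. The probability that the first components agree and the second components differ is thus at most $(17/R)\cdot3\theta R+\delta\le52\theta$. The two bounds add up to less than $60\theta$.

(b) Suppose the keys agree. Equal first components give $r_y<2r_x$, and hence $\norm{y-p}\le3R$. Equal second components give $|z_x-z_y|<w$. Therefore
\[
|X|\le0.26R+4\delta R<R/2\le\norm{x-y}/2.
\]
By the Paley--Zygmund inequality, $\pr[X^2\ge\E X^2/4]\ge(3/4)^2/3=3/16$.
\end{proof}

\subsection{Finding a common hub}

\begin{lemma}\label{lem:hub}
Let $y$ be a member of $A$. Let $x$ be a member of $A$ or a query point fixed in advance. In one pivot tree, with probability at least $1/2$, the points $x$ and $y$ have a common hub $p$ with $\norm{x-p}\le K\norm{x-y}$.
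\end{lemma}

\begin{proof}
Reveal the path of $x$ one node at a time. Let $S_t$ be the list held by its node at depth $t$, and let $S_t$ be empty if the path has ended. Given everything revealed so far, the pivot of this node is uniform in $S_t$ and the seed is fresh.

At least half of the ordered pairs $(p,u)\in S_t\times S_t$ satisfy $\norm{x-p}\le\norm{x-u}$. Consider such a pair, and suppose that $p$ is the pivot. If $x=p$ as vectors, the path ends. Otherwise Lemma~\ref{lem:key}(b) shows that $u\in S_{t+1}$ with probability at most $13/16$. Summing over $u$ and averaging over $p$ gives $\E|S_{t+1}|\le(1-3/32)\,\E|S_t|$. Hence
\[
\pr[S_H\ne\emptyset]\le n\,e^{-3H/32}\le1/4.
\]

Call a node on the path \emph{bad} if it holds $y$, its pivot satisfies $\norm{x-p}>K\norm{x-y}$, and $\key(x)\ne\key(y)$ there. By Lemma~\ref{lem:key}(a), the node at any given depth is bad with probability at most $60(1/K+\delta)=120/K$. So a bad node exists with probability at most $120H/K\le1/4$.

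Suppose that $S_H$ is empty and no node is bad. The last node common to the paths of $x$ and $y$ then has depth less than $H$. Let $p$ be its pivot. If both keys are $\bot$, then $x=p$. Otherwise the keys differ, since equal keys would lead to a common child. The node is not bad, so $\norm{x-p}\le K\norm{x-y}$.
\end{proof}

\begin{lemma}\label{lem:forest}
Let $A$ be a list of $n\le 2^{O(\lambda)}$ rows, so that $K=O(\lambda)$. A pivot forest for $A$ can be built in time $\tO(n\sqrt d)$. Each point has $O(\lambda^2)$ hubs, and $\Near$ takes worst-case time $\tO(\sqrt d)$. Moreover:
\begin{enumerate}
\item[(a)] W.h.p., all pairs $x,y\in A$ have a common hub within distance $K\norm{x-y}$ of $x$.
\item[(b)] The output $(a,\rho)$ of $\Near(x)$ always satisfies $\norm{x-a}\le\rho$. For a fixed $x$, w.h.p.\ it also satisfies $\rho\le3K\,D(x,A)$.
\item[(c)] W.h.p., the forest is such that for every row $v$ of $V$, a run of $\Near(v)$ returns $\rho\le3K\,D(v,A)$ with probability at least $0.9$.
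\end{enumerate}
\end{lemma}

\begin{proof}
A point needs at most $H$ measurements in each of $O(\lambda)$ trees, each of accuracy $1/K$. Children are stored in order of key and found by binary search. This gives the time bounds.

Over independent trees, the failure probability in Lemma~\ref{lem:hub} drops to $2^{-c\lambda}$, which gives (a). For (b), we have $\norm{x-a}\le r/(1-\delta)\le\rho$. Applying Lemma~\ref{lem:hub} to a nearest $y\in A$ gives $\rho\le2(1+\delta)K\,D(x,A)$ w.h.p. Part (c) follows from (b) by Markov's inequality and a union bound over the rows.
\end{proof}

\subsection{Reconciling the measurements}

\begin{fact}[JL with limited independence \cite{cw09}]\label{fact:jl}
Let $\sqrt m\,\Pi$ be an $m\times d$ matrix of $\Theta(\log(1/\beta))$-wise independent uniform signs, with $m=\Theta(\veps^{-2}\log(1/\beta))$. For every fixed $u$, we have $\norm{\Pi u}\in(1\pm\veps/2)\norm u$ with probability at least $1-\beta$.
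\end{fact}

\begin{fact}[\cite{bnw22}]\label{fact:sssp}
Consider a directed graph with $E$ edges, integer weights of magnitude at most $W$, and no negative cycle. Single-source distances can be computed in expected time $O(E\log^8E\cdot\log W)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:jl}]
Assume that the event of Lemma~\ref{lem:forest}(a) holds, and fix $t$. The true projections $\ip{\sigma_t}{v_i}$ satisfy the system in line 5 of Algorithm~\ref{alg:jl}, because $\eta\norm{v_i-v_j}\le2\eta r_{ij}$. So the system is feasible.

Write each constraint as two inequalities of the form $u_t(i)-u_t(j)\le c$, and represent each inequality by an edge from $j$ to $i$ of weight $c$. Feasibility means that there is no negative cycle. The distances from a new source, joined to every vertex with weight zero, form a solution. After scaling, the weights are integers with $O(B+\lambda)$ bits. So Fact~\ref{fact:sssp} finds a solution in time $\tO(N)$, with no queries.

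Let $e_t(i)=u_t(i)-\ip{\sigma_t}{v_i}$. If $v_j$ is a hub of $v_i$, then
\[
|e_t(i)-e_t(j)|\le2\eta r_{ij}+\eta\norm{v_i-v_j}\le4\eta\norm{v_i-v_j}.
\]
Any two rows $v_i,v_j$ have a common hub whose distances from them sum to at most $(2K+1)\norm{v_i-v_j}$. Hence
\begin{equation}\label{eq:lip}
|e_t(i)-e_t(j)|\le12\eta K\norm{v_i-v_j}\le\tfrac\veps2\norm{v_i-v_j}\qquad\text{for all } i,j.
\end{equation}
Let $\Pi$ have rows $\sigma_t/\sqrt m$. Averaging the square of (\ref{eq:lip}) over $t$ gives
\[
\norm{(y_i-y_j)-\Pi(v_i-v_j)}\le\tfrac\veps2\norm{v_i-v_j}.
\]
Fact~\ref{fact:jl}, with $\beta=1/(1000N^2)$, now proves the first claim. The algorithm takes $\tO(Nm)$ measurements, each costing $\tO(\sqrt d/\veps)$, so the time is $\tO(N\sqrt d/\veps^3)$.

For a new point $x$, let $v_a$ be the hub returned by $\Near(x)$. For each $t$, take an $\eta$-measurement $(r,z)$ of $x-v_a$ along $\sigma_t$, and let $(u_t(a)+z)/\sqrt m$ be coordinate $t$ of $y$. Put $e_t(x)=u_t(a)+z-\ip{\sigma_t}{x}$. By Lemma~\ref{lem:forest}(b), w.h.p.\ $\norm{x-v_a}\le3K\norm{x-v_i}$ for every $i$. Therefore
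\[
|e_t(x)-e_t(i)|\le\eta\norm{x-v_a}+12\eta K\norm{v_a-v_i}\le51\eta K^2\norm{x-v_i}\le\tfrac\veps2\norm{x-v_i}.
\]
Applying Fact~\ref{fact:jl} to the vectors $x-v_i$ proves the second claim.
\end{proof}

\section{A Quantum Coreset (proofs of Theorems~\ref{thm:coreset} and~\ref{thm:kmeans})}

We assume $\veps\le1/4$ and prove an error bound of $O(\veps)$. Rescaling $\veps$ gives the theorems. Each stage is analyzed conditionally on the earlier stages.

\subsection{Progress and running time}

In stage $t$, let $q_a$ be the probability that a trial returns hub $a$ with $\rho\le r_t$.

\begin{lemma}\label{lem:progress}
W.h.p., every stage $t<T$ satisfies:
\begin{enumerate}
\item[(a)] $q_a\ge1/(20b)$ for each heavy hub $a$.
\item[(b)] $n_{t+1}\le\frac45n_t$. Consequently $T=O(\lambda)$.
\item[(c)] $n_tr_t^2\le360K^2\cdot\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chernoff bounds, the sample median $r_t$ satisfies $\pr[\rho\le r_t]\ge2/5$ and $\pr[\rho\ge r_t]\ge2/5$ for a fresh trial. Chernoff bounds also show that heavy hubs have $q_a\ge1/(20b)$ and that the other hubs have $q_a\le1/(5b)$. So a trial is captured with probability at least $2/5-1/5$. This proves (a) and (b).

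For (c), let $h=\sqrt{10\,\OPT/n_t}$, and consider the closed balls of radius $h$ around $k$ optimal centers. Since $\mu_t\le1$, a row drawn from $\mu_t/n_t$ has expected squared distance at most $\OPT/n_t$ from these centers. So it lies outside all the balls with probability at most $1/10$.

W.h.p., $A_t$ meets every ball of probability at least $1/(10k)$. The remaining balls have total probability at most $1/10$. Thus $D(v,A_t)\le2h$ with probability at least $0.8$. By Lemma~\ref{lem:forest}(c), a trial has $\rho\le6Kh$ with probability at least $0.72$. This event must intersect the event $\rho\ge r_t$, so $r_t\le6Kh$.
\end{proof}

\begin{lemma}\label{lem:time}
W.h.p., Algorithm~\ref{alg:coreset} runs in time $\tO(\sqrt{Ndk}/\veps^3)$ and outputs $\tO(k/\veps^4)$ rows.
\end{lemma}

\begin{proof}
Consider the procedure that picks $i$ uniformly, runs tests $1,\dots,t-1$ on $v_i$, and accepts if none of them captures it. Defer its intermediate quantum measurements, and read the stored forests in superposition. The result is a circuit of size $\tO(\sqrt d)$ that accepts with probability $n_t/N$. Conditioned on acceptance, $i$ has distribution $\mu_t/n_t$.

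By Fact~\ref{fact:amp}(i), a sample or a trial costs $\tO(\sqrt{Nd/n_t})$. By Fact~\ref{fact:amp}(ii) with $Q=O(\sqrt N/\veps)$, the estimate $\tilde n_t$ costs $\tO(\sqrt{Nd}/\veps)$.

A stage $t<T$ has $n_t\ge k/(2\veps^2)$. Its $O(s)$ samples therefore cost $\tO(s\veps\sqrt{Nd/k})=\tO(\sqrt{Ndk}/\veps^3)$, and its forest costs $\tO(k\sqrt d)$. If the remainder is sampled, then $\veps\le n_T\le2k/\veps^2$ and $\tilde n_T\le2n_T$. So $s'=\tO(k/\veps^4)$, and these samples cost $\tO(\sqrt{Nd\,n_T}/\veps^2)=\tO(\sqrt{Ndk}/\veps^3)$.
\end{proof}

\subsection{The error of one layer}

We use three known results. The first is needed only in the analysis.

\begin{fact}[Terminal embeddings \cite{nn19}]\label{fact:terminal}
There is a map $\varphi:\R^d\to\R^m$, with $m=O(\veps^{-2}\log N)$, such that $\norm{v-c}\le\norm{\varphi(v)-\varphi(c)}\le(1+\veps)\norm{v-c}$ for every row $v$ and every $c\in\R^d$.
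\end{fact}

\begin{fact}[Relative deviations; Theorem 5.1 in \cite{bbl05}]\label{fact:vc}
Suppose a family of events cuts out at most $\Gamma$ subsets of any $2s$ points. Let $\hat P$ be the empirical distribution of $s$ independent samples from $P$. If $s\ge4\gamma^{-2}\ln(8\Gamma/\beta)$, then with probability at least $1-\beta$, every event $E$ in the family satisfies $|\hat P(E)-P(E)|\le\gamma\sqrt{P(E)}+\gamma^2$.
\end{fact}

\begin{fact}[Warren's bound; see \cite{gj95}]\label{fact:warren}
Any $L$ quadratic polynomials in $n\le L$ real variables realize at most $(16eL/n)^n$ sign patterns in $\{-,0,+\}^L$.
\end{fact}

For a set $C$ of $k$ centers and a row $v$, let $f_C(v)=D(\varphi(v),\varphi(C))^2$. This lies between $D(v,C)^2$ and $(1+\veps)^2D(v,C)^2$. \emph{Layer $t$} is the measure
\[
\nu_t(i,a)=\mu_t(i)\cdot\pr[\text{test $t$ captures $v_i$ with hub $a$}].
\]
Its total mass is at most $n_t$, and a trial produces the captured pair $(i,a)$ with probability $\nu_t(i,a)/n_t$. Let $\hat\nu_t$ put mass $n_t/s$ on each pair captured in line 7 of Algorithm~\ref{alg:coreset}. Define
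\[
F_t(C)=\int f_C(v_i)\,d\nu_t,\qquad \hat F_t(C)=\int f_C(v_i)\,d\hat\nu_t .
\]

\begin{lemma}\label{lem:layer}
W.h.p., for all $C$ simultaneously, $|\hat F_t(C)-F_t(C)|\le O(\gamma\lambda)\cdot\big(F_t(C)+n_tr_t^2\big)$.
\end{lemma}

\begin{proof}
Drop the subscript $t$, and put $g_C(i,a)=f_C(v_i)-f_C(a)$. We first establish two properties of the sample.

By Lemma~\ref{lem:progress}(a) and a Chernoff bound, w.h.p.\ every hub $a$ satisfies
\begin{equation}\label{eq:cells}
\sum_i\hat\nu(i,a)\in(1\pm\gamma)\sum_i\nu(i,a).
\end{equation}

Next, consider the events ``captured, and $g_C>w$'' and ``captured, and $g_C<w$'', over all $C$ and all $w\in\R$. Whether a pair $(i,a)$ lies in them is determined by the signs of the $k^2$ polynomials
\[
\norm{\varphi(v_i)-c_j}^2-\norm{\varphi(a)-c_l}^2-w\qquad(1\le j,l\le k),
\]
whose $km+1$ variables are $w$ and the images $c_1,\dots,c_k\in\R^m$ of the centers. By Fact~\ref{fact:warren}, this family has $\ln\Gamma=O(km\lambda)=O(k\lambda^2/\veps^2)$. By Fact~\ref{fact:vc} and the choice of $s$, w.h.p.\ all these events satisfy
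\begin{equation}\label{eq:vc}
|\hat\nu(E)-\nu(E)|\le\gamma\sqrt{n\,\nu(E)}+\gamma^2n .
\end{equation}

Now fix $C$ and drop it from the notation. Put $R=2r$ and $G=F+nR^2$. A captured pair has $\norm{v_i-a}\le r$, so $|\sqrt{f(v_i)}-\sqrt{f(a)}|\le R$. This gives
\begin{equation}\label{eq:moments}
|g|\le R\big(2\sqrt{f(a)}+R\big),\qquad\int f(a)\,d\nu\le2G,\qquad\int g^2\,d\nu\le18R^2G .
\end{equation}
Let $W=3R^2/\gamma$. Write $f(v_i)=f(a)+g_0+g_1$, where $g_0$ is $g$ clipped to $[-W,W]$. We bound the sampling error of each of the three terms.

\emph{The term $f(a)$.} By (\ref{eq:cells}) and (\ref{eq:moments}), its error is at most $2\gamma G$. If $R=0$, then $g=0$ and we are done. So assume $R>0$.

\emph{The term $g_1$.} If $g_1\ne0$, then $|g|>W$, and (\ref{eq:moments}) forces $\sqrt{f(a)}>R/\gamma$. In that case $|g_1|\le|g|\le3\gamma f(a)$. So the error is at most $3\gamma\big(\int f(a)\,d\nu+\int f(a)\,d\hat\nu\big)\le18\gamma G$.

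\emph{The term $g_0$.} We have $\int g_0\,d\nu=\int_0^W\big(\nu(g>w)-\nu(g<-w)\big)\,dw$, and likewise for $\hat\nu$. By (\ref{eq:moments}), $\nu(|g|>w)\le\min\{n,\,18R^2G/w^2\}$. Apply (\ref{eq:vc}) and split the integral at $w=R^2$. The error is at most
\[
2\gamma\int_0^W\!\sqrt{n\,\nu(|g|>w)}\,dw+2\gamma^2nW
\le2\gamma\Big(nR^2+\sqrt{18\,nR^2G}\,\ln\frac3\gamma\Big)+6\gamma nR^2 .
\]
Since $nR^2\le G$ and $\ln(3/\gamma)=O(\lambda)$, this is $O(\gamma\lambda)G$.
\end{proof}

\subsection{Adding up the layers}

\begin{lemma}\label{lem:rest}
Let $\omega(i)$ be the total weight that the remainder step gives to row $i$. W.h.p., $|\omega(i)-\mu_T(i)|\le3\veps$ for all $i$.
\end{lemma}

\begin{proof}
If $\tilde n_T\le2\veps$, then $\omega=0$ and $\mu_T(i)\le n_T\le3\veps$. Otherwise $\E\,\omega(i)=\mu_T(i)\tilde n_T/n_T$. This is within $\veps$ of $\mu_T(i)$, because $\mu_T(i)\le\min\{1,n_T\}$. So $\omega(i)$ has mean at most $2$, and it is a sum of independent terms of size at most $\tilde n_T/s'=O(\veps^2/\lambda)$. By a Chernoff bound, w.h.p.\ it is within $\veps$ of its mean.
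\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
Lemma~\ref{lem:time} gives the time and the size. For every $i$, we have $\sum_{t<T}\sum_a\nu_t(i,a)+\mu_T(i)=1$. So the total cost $F(C)=\sum_if_C(v_i)$ splits as
\[
F(C)=\sum_{t<T}F_t(C)+\sum_i\mu_T(i)f_C(v_i).
\]
The corresponding weighted sum over the coreset is $\sum_{t<T}(\tilde n_t/n_t)\hat F_t(C)+\sum_i\omega(i)f_C(v_i)$.

Note that $F(C)\ge\Phi(V,C)\ge\OPT$. By Lemmas~\ref{lem:progress} and~\ref{lem:layer}, for all $C$,
\[
\sum_{t<T}|\hat F_t(C)-F_t(C)|\le O(\gamma\lambda)\big(F(C)+TK^2\,\OPT\big)\le O(\gamma\lambda^4)F(C)=O(\veps)F(C).
\]
Each factor $\tilde n_t/n_t$ lies in $1\pm\veps$. By Lemma~\ref{lem:rest}, the remainder adds an error of at most $3\veps F(C)$. Finally, replacing $f_C(v)$ by $D(v,C)^2$ changes both sums by a factor of at most $(1+\veps)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
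Build the coreset and merge repeated indices. This leaves $n\le\min\{N,\tO(k/\veps^4)\}\le\tO(\sqrt{Nk}/\veps^2)$ rows, with weights $w_i$. Embed them by Theorem~\ref{thm:jl}, in time $\tO(n\sqrt d/\veps^3)=\tO(\sqrt{Ndk}/\veps^5)$.

The cost of a group $P$ about its weighted centroid is
\[
\frac{\sum_{i,j\in P}w_iw_j\norm{v_i-v_j}^2}{2\sum_{i\in P}w_i}.
\]
So the embedding changes the cost of every partition by a factor in $(1\pm\veps)^2$. An $\alpha$-approximate partition of the embedded points is therefore $\alpha(\frac{1+\veps}{1-\veps})^2$-approximate for the coreset. By the coreset property, its centroids are $\alpha(\frac{1+\veps}{1-\veps})^3$-approximate for $V$.
\end{proof}

\section{Optimality (proofs of Theorems~\ref{thm:lower} and~\ref{thm:tradeoff})}

\begin{lemma}\label{lem:search}
Consider $g$ blocks of $M$ cells each, with $M$ even and exactly one marked cell per block. Deciding for every block which half contains its mark takes $\Omega(g\sqrt M)$ quantum queries and $\Omega(gM)$ classical queries.
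\end{lemma}

\begin{proof}
We use the adversary bound \cite{amb02}, which says the following. Take a relation between two sets of inputs that the algorithm must tell apart, in which every input has at least $\Delta$ partners. Let $l_{x,i}$ count the partners of $x$ that differ from it in cell $i$. If $l_{x,i}\,l_{y,i}\le l$ whenever partners $x,y$ differ in cell $i$, then $\Omega(\Delta/\sqrt l)$ queries are needed.

Split the inputs by the parity of the number of marks that lie in first halves. Call two inputs partners if one arises from the other by moving one mark to the opposite half of its block. Then $\Delta=gM/2$. If partners differ in cell $i$, the one that is marked at $i$ has count $M/2$ and the other has count $1$. So $l=M/2$, which gives the quantum bound.

Now run a classical algorithm with $Q$ queries on a uniformly random input. Some block receives at most $Q/g$ queries in expectation. Stop the algorithm if it tries to make more than $12Q/g$ queries to this block. It is still right about the block with probability at least $2/3-1/12=7/12$. But $q$ queries to a block give success probability at most $1/2+q/M$. Hence $Q\ge gM/144$.
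\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We write $-1$ in marked cells and $+1$ in the other cells.

(a) Form $\lfloor(N-1)/2\rfloor$ blocks, each consisting of two rows as its halves, and fill the remaining rows with ones. An embedding of finite distortion shows which rows equal the all-ones row. Apply Lemma~\ref{lem:search} with $M=2d$.

(b) Let $g=\lfloor k/2\rfloor$ and $h=\min\{\lfloor N/g\rfloor,\lfloor c\zeta^2/\alpha\rfloor\}$, where $c>0$ is a small constant. Then $gh=\Theta(n^*)$. We may assume that $\zeta$ is an integer.

\emph{The instance.} Fix $N$ words in $\{\pm1\}^L$ with pairwise Hamming distance at least $L/4$, where $L=O(\log N)$ is a perfect square. Such words exist by the Gilbert--Varshamov bound. When they are scaled to norm $u$, their pairwise distances lie in $[u,2u]$.

Each of $g$ blocks consists of $h$ \emph{base rows} and $d'$ \emph{search columns}, where $d'$ is even and $d/2\le d'\le d-2L$. Thus $M=hd'$. Copy each base row at least $N/(2gh)$ times, to get $N$ rows in total. Append two words to each row: a \emph{block tag} of norm $10$ that identifies its block, and a \emph{private tag} of norm $\tau=21/\zeta\le1$ that identifies the row. Fill any unused columns with zeros.

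All distances between rows lie in $[\tau,21]$, so the aspect ratio is at most $\zeta$. Opening one marked row and one unmarked row in each block shows that $\OPT\le4\tau^2N$.

\emph{A good solution is near most marked rows.} Call a block \emph{missed} if no center lies within distance $1/2$ of a copy of its marked row. Each missed block costs at least $N/(8gh)$. So an $\alpha$-approximate solution misses at most $32\alpha h\tau^2g=O(c)\,g$ blocks.

\emph{A near center reveals the mark.} Consider a center within distance $1/2$ of a marked row with block tag $t$. If the center is explicit, its nearest block tag and its unique negative search coordinate identify the mark.

Suppose instead that it is a convex combination of rows. Its coordinate in the marked column is at most $-1/2$, so rows with $-1$ in that column carry weight at least $3/4$. Every other block tag $t'$ has $\ip{t}{t-t'}=\norm{t-t'}^2/2\ge50$, while the tag part $\bar t$ of the center has $\ip{t}{t-\bar t}\le5$. So other blocks carry weight at most $1/10$. The copies of the marked base row therefore carry more than half of the weight. Searching that one row finds the mark in $O(\sqrt d)$ queries.

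\emph{The reduction.} Run a $k$-means algorithm that makes $Q$ queries. Decode each center as above, and verify each candidate mark with one query. Then search every block whose mark is still unknown, giving up if there are more such blocks than the bound above allows. With probability at least $2/3$, this finds all the marks. By Lemma~\ref{lem:search},
\[
Q+O(k\sqrt d)+O(c)\,g\sqrt M=\Omega(g\sqrt M).
\]
Choose $c$ small, and then $C_0$ large so that $h$ is large. This gives $Q=\Omega(g\sqrt{hd})=\Omega(\sqrt{n^*dk})$. Classically, the same reduction gives $Q+O(kd)+O(c)\,gM=\Omega(gM)$, so $Q=\Omega(n^*d)$.

\emph{Stronger access.} In both constructions, the magnitude of every entry is independent of the marks. The QRAM data structure stores only the signs of the entries and partial sums of their squares. So each access to it, each state preparation from it, and each sample-query operation can be simulated with $O(1)$ entry queries.
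\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The lower bound is Theorem~\ref{thm:lower}(b). For the upper bound, let $\veps$ be a small constant depending on $\alpha$. If $\veps N/\zeta^2\le k/\veps^2$, then $N=O(k\zeta^2)$. In this case we apply Theorem~\ref{thm:kmeans} and solve the small instance exactly, which takes no further queries.

Otherwise, leave the loop of Algorithm~\ref{alg:coreset} as soon as $\tilde n_t\le\veps N/\zeta^2$, and skip the remainder step. Each sample now costs $\tO(\zeta\sqrt d)$. In line 3, it is enough to estimate $n_t$ within $\veps\max\{n_t,\veps N/\zeta^2\}$, which costs $\tO(\zeta\sqrt d)$ by Fact~\ref{fact:amp}(ii). This still gives $\tilde n_t\in(1\pm O(\veps))n_t$ for $t<T$, and it gives $n_T\le2\veps N/\zeta^2$. The total, including the embedding of the coreset, is $\tO(k\zeta\sqrt d)$.

It remains to bound the discarded cost. Scale the smallest distance between rows to $1$. Each center is at distance less than $1/2$ from at most one row, so $\Phi(V,C)\ge(N-k)/4\ge N/8$ for every $C$. Comparing a row $v$ with the row nearest to $C$ gives $D(v,C)^2\le2\zeta^2+2\Phi(V,C)/N$. Hence
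\[
\sum_i\mu_T(i)D(v_i,C)^2\le4\veps N+4\veps\,\Phi(V,C)\le36\veps\,\Phi(V,C).
\]
So the output is still an $O(\veps)$-coreset, and the proof of Theorem~\ref{thm:kmeans} applies to it.
\end{proof}

\end{document}
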